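\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Entropy Cost of Stability in Maximum Causal Entropy IRL\\ for Mean-Field Games}
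\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum causal entropy inverse reinforcement learning (IRL) in a stationary mean-field game returns an equilibrium policy that leaves the observed population invariant. When the transitions depend on the population, this policy can make the population unstable, even if the expert keeps it globally stable. We ask how much causal entropy must be given up to reproduce the data stably, when agents cannot observe the population but may remember their own trajectories. Near a nondegenerate stability threshold, we prove that the loss per step is asymptotic to $\sum_j(\log|\lambda_j|)^3/(6\kappa_j)$. Here $\lambda_j$ are the unstable eigenvalues of the population dynamics under the maximum entropy policy, and $\kappa_j$ is the product of a Fisher information and a variance over actions. Memoryless policies lose at least a quadratic amount. For a single eigenvalue $e^{\eps}$ crossing $1$, we show that the loss with $M$ memory states is of exact order $\eps^3+\eps^2/M^2$ once $M$ exceeds a constant. We illustrate the results on a malware spread model.
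\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to \citet{HMC} and \citet{LL}, describe many agents who interact through the distribution of their states. In the stationary theory, a mean-field equilibrium (MFE) consists of a policy and a distribution. The policy is optimal against the distribution, and the distribution is invariant under the policy.

Inverse reinforcement learning (IRL) starts from demonstrations instead of a reward. Building on the maximum causal entropy principle \citep{ZBD,ZBB}, \citet{AKS} take as data the expert's mean-field term $\mu_E$ and a vector of feature expectations. They select the policy $\pi^*$ of largest causal entropy that reproduces these data, reduce its computation to a convex problem, and show that $(\pi^*,\mu_E)$ is again an MFE. \citet{ASAK} develop the corresponding theory for average rewards.

These formulations evaluate the transition probability only at $\mu_E$, and so they leave out one piece of evidence. If a population has been seen to remain near $\mu_E$ for a long time, then $\mu_E$ is presumably \emph{stable} under the expert's policy. The policy $\pi^*$ need not share this property. We therefore add stability to the constraints and ask how much entropy it costs.

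With this constraint, the usual reduction to Markov policies fails. An agent does not observe the mean-field term, but its own transitions carry a noisy signal about it. The noise cancels across the population, and small individual reactions to remembered transitions add up to a deterministic delayed feedback. This feedback can change stability while leaving the stationary state-action distribution exactly as it was. The agents pay for it by becoming more predictable.

Population-dependent dynamics are known to cause difficulties. \citet{Ramponi} obtain imitation bounds that grow exponentially with the horizon, and \citet{YGH} show that expansive dynamics can spoil the finite-agent approximation of a stationary MFE. \citet{BEB} stabilize populations of agents who observe population densities. \citet{Cui} include private memory in mean-field control by appending it to the state, as we do. To our knowledge, the entropy needed for stability has not been studied in this literature.

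The closest quantitative results are the data-rate and signal-to-noise theorems of linear control \citep{NE,BMF}. There, a single channel must carry $\sum_j\log|\lambda_j|$ nats per step, where $\lambda_j$ are the unstable eigenvalues. In our setting every agent has its own channel, and entropy controls the $H^2$ norm of the feedback kernel. The problem becomes one of stabilization by a stable controller \citep{YBL} of least norm, and the first power is replaced by the third.

Three ingredients of the proofs come from elsewhere. Bounding a linear response by a relative entropy is the idea behind fluctuation-response inequalities \citep{DS}. The extremal function in the appendix is the classical one from the coefficient problem for zero-free Hardy functions \citep{HSZ,Brown}. Counters and the Markov chain tree theorem are standard tools in finite-memory inference \citep{HC,LR}.

\subsection{Contributions}
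\begin{itemize}
\item[1.] We formulate maximum causal entropy IRL with a stability constraint, over policies with arbitrary finite private memory. We derive a stability criterion for all such policies and show that some data cannot be reproduced stably by any of them (Sections~\ref{s:model} and~\ref{s:ex}).
\item[2.] We determine the entropy cost of stability near the threshold, including the constant. The result covers any number of states and any collection of simple critical eigenvalues, real or complex, that agents can sense and influence (Theorem~\ref{t:cubic}).
\item[3.] We show that memoryless policies are worse by an unbounded factor. When one eigenvalue crosses $1$, we prove matching upper and lower bounds on the trade-off between memory and entropy (Theorem~\ref{t:memory}).
\end{itemize}

\noindent\textbf{Notation.} Distributions are column vectors, and transition matrices act on them from the left. We write $\delta_x$ for a point mass, $|\cdot|$ for the Euclidean and operator norms, $\spr$ for the spectral radius, $v^{\mathsf H}$ for the conjugate transpose, and $b_+=\max\{b,0\}$. The space of vectors in $\R^{\sX}$ with zero sum is $\sT$. Gradients in $\mu$ are taken in $\sT$. Eigenvalues and determinants of $\sX\times\sX$ matrices refer to their restrictions to the complexification of $\sT$. For $k\in L^2(0,\infty)$, $\|k\|$ is its norm and $\hat k(s)=\int_0^\infty k(u)e^{-su}\,du$.

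\section{Maximum Causal Entropy Principle With a Stability Constraint}\label{s:model}

Consider a stationary MFG with finite state space $\sX$, finite action space $\sA$, transition probability $p(x'|x,a,\mu)$, and discount factor $\beta\in(0,1)$. The reward is $\langle\theta,f(x,a,\mu)\rangle$, with known features $f$ and unknown $\theta$. We are given the mean-field term $\mu_E$ of an MFE and the expert's discounted feature expectation $\langle f\rangle_E$, computed with initial distribution $\mu_E$.

\begin{assumption}\label{a:smooth}
The distribution $\mu_E$ has full support. Near $\mu_E$, each function $\mu\mapsto p(x'|x,a,\mu)$ is twice continuously differentiable, and is either positive or identically zero.
\end{assumption}

Let $\V$ be the set of distributions $\nu$ on $\sX\times\sA$ with state marginal $\nu^{\sX}=\mu_E$ and
\[
\sum_{x,a}p(\cdot|x,a,\mu_E)\,\nu(x,a)=\mu_E,\qquad
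\sum_{x,a}f(x,a,\mu_E)\,\nu(x,a)=(1-\beta)\langle f\rangle_E .
\]
The problem of \citet{AKS} is to maximize $h(\nu)=-\sum_{x,a}\nu(x,a)\log(\nu(x,a)/\mu_E(x))$ over $\V$. We denote its unique solution by $\nu^*(x,a)=\mu_E(x)\pi^*(a|x)$.

A \emph{policy with memory} $\sigma=(\sM,\pi,R,\eta)$ consists of a finite set $\sM$, an action rule $\pi(a|x,m)$, a memory update $R(m'|m,x,a,x')$, and a distribution $\eta$ on $\sY=\sX\times\sM$. For $y=(x,m)$ and $y'=(x',m')$, set
\[
Q_\mu(y',y)=\sum_a\pi(a|y)\,p(x'|x,a,\mu)\,R(m'|m,x,a,x').
\]
When all agents use $\sigma$, the population evolves according to
\begin{equation}\label{e:dyn}
\eta_{t+1}=Q_{\mu_t}\eta_t,\qquad \mu_t=\eta_t^{\sX}.
\end{equation}

\begin{definition}
The policy $\sigma$ is \emph{feasible} if $Q_{\mu_E}\eta=\eta$ and $\nu_\sigma(x,a)=\sum_m\eta(x,m)\pi(a|x,m)$ belongs to $\V$. A feasible policy is \emph{stable} if $\sup_{t\ge0}|\mu_t-\mu_E|\to0$ as $\eta_0\to\eta$ in \eqref{e:dyn}. It is \emph{exponentially stable} if $\eta$ is a locally exponentially stable fixed point of \eqref{e:dyn}.
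\end{definition}

A feasible policy earns the expert's reward $\langle\theta,\langle f\rangle_E\rangle$ against $\mu_E$. Since memory does not raise the optimal value of a Markov decision process, every feasible policy forms an exact MFE with $\mu_E$.

For a feasible $\sigma$, let $(x_t,m_t,a_t)_{t\in\mathbb Z}$ be the stationary process of one agent, with $y_t=(x_t,m_t)\sim\eta$. Let $\F_t$ be generated by $(y_i)_{i\le t}$ and $(a_i)_{i<t}$. Let $\G_t\subset\F_t$ be generated by the observable variables $(x_i)_{i\le t}$ and $(a_i)_{i<t}$. The discounted causal entropy is $H(\sigma)=\sum_{t\ge0}\beta^tE[-\log\pi(a_t|y_t)]$, and our problem is
\[
\mathbf{(OPT_{st})}\qquad \text{maximize}_\sigma\ H(\sigma)\qquad\text{subject to}\quad \sigma\text{ is feasible and stable}.
\]
We measure the loss of entropy per step in two ways:
\[
\ell(\sigma)=h(\nu^*)-(1-\beta)H(\sigma),\qquad
\ell^{\obs}(\sigma)=h(\nu^*)-E[-\log\hat\pi(a_0)],
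\]
where $\hat\pi$ is the conditional law of $a_0$ given $\G_0$. The second is the loss in the causal entropy rate seen by an observer who has no access to the memory. The \emph{entropy costs of stability} $\Delta$ and $\Delta^{\obs}$ are the infima of $\ell$ and $\ell^{\obs}$ over stable policies, with $\inf\emptyset=\infty$. We write $\Delta_M$ for the infimum of $\ell$ over stable policies with $|\sM|\le M$.

\subsection{Linearization of the Population Dynamics}

Let $P(\cdot,x)=\sum_a\pi^*(a|x)\,p(\cdot|x,a,\mu_E)$. Define the \emph{score} of a transition and the \emph{effect} of an action by
\[
\xi(x,a,x')=\nabla_\mu\log p(x'|x,a,\mu_E),\qquad d(x,a)=p(\cdot|x,a,\mu_E)-P(\cdot,x),
\]
with $\xi=0$ on impossible transitions. Both lie in $\sT$. Put $\xi_t=\xi(x_t,a_t,x_{t+1})$ and $d_t=d(x_t,a_t)$. Under every policy, $\xi_t$ is $\G_{t+1}$-measurable and $E[\xi_t|\F_t,a_t]=0$. In particular, scores at different times are orthogonal. We will use the matrices
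\begin{align*}
B(\nu)&=\sum_{x,a,x'}\nu(x,a)\,p(x'|x,a,\mu_E)\,\delta_{x'}\,\xi(x,a,x')^\top, &
\Gamma(x)&=\sum_a\pi^*(a|x)\,d(x,a)\,d(x,a)^\top,\\
\I&=\sum_{x,a,x'}\nu^*(x,a)\,p(x'|x,a,\mu_E)\,(\xi\xi^\top)(x,a,x'), &
\Gamma&=\sum_x\mu_E(x)\,\Gamma(x).
\end{align*}
Thus $\I$ is the Fisher information about $\mu$ in one transition, and
\[
A=P+B(\nu^*)
\]
is the Jacobian at $\mu_E$ of the population dynamics under $\pi^*$. The \emph{feedback kernel} of a feasible policy $\sigma$ is
\[
K_0=B(\nu_\sigma)-B(\nu^*),\qquad K_t=E[d_0\,\xi_{-t}^\top]\quad(t\ge1),\qquad K(z)=\sum_{t\ge0}K_tz^t .
\]
We first show that entropy bounds the size of this kernel.

\begin{lemma}\label{l:loss}
For every feasible $\sigma$,
\[
\ell^{\obs}(\sigma)=E\,\KL\big(\hat\pi\,\|\,\pi^*(\cdot|x_0)\big)\le E\,\KL\big(\pi(\cdot|y_0)\,\|\,\pi^*(\cdot|x_0)\big)=\ell(\sigma).
\]
Moreover, $E\big|E[d_0|\G_0]\big|^2\le2\ell^{\obs}(\sigma)$ and $\sum_{t\ge0}|K_t|^2\le C\ell^{\obs}(\sigma)$, where $C$ depends only on $|\sX|$ and a bound for $|\xi|$.
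\end{lemma}

\begin{proof}
Let $\nu\in\V$. If $\nu$ charged a zero of $\nu^*$, then $h(\nu^*+u(\nu-\nu^*))$ would have derivative $+\infty$ at $u=0$, contradicting optimality. Hence this segment stays in $\V$ for small negative $u$, and the derivative at $0$ vanishes. This gives $-\sum\nu\log\pi^*=h(\nu^*)$. Taking $\nu=\nu_\sigma$ proves both identities. The inequality between them follows from convexity.

We have $E[d_0|\G_0]=\sum_a(\hat\pi(a)-\pi^*(a|x_0))\,p(\cdot|x_0,a,\mu_E)$. Pinsker's inequality gives the stated second moment bound, and also $\|\nu_\sigma-\nu^*\|_1^2\le2\ell^{\obs}(\sigma)$. The latter bounds $K_0$. For $t\ge1$ we have $K_t=E\big[E[d_0|\G_0]\,\xi_{-t}^\top\big]$, and we apply Bessel's inequality to each entry.
\end{proof}

Next, we show that the kernel governs stability.

\begin{proposition}\label{p:char}
Let $\sigma$ be feasible, and put $F(z)=\Id-z(A+K(z))$.
\begin{itemize}
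\item[(a)] If $\sigma$ is stable, then $\det F(z)\ne0$ for $|z|<1$.
\item[(b)] If $Q_{\mu_E}$ has spectral radius less than one on zero-sum vectors and $\det F(z)\neq0$ for $|z|\le1$, then $\sigma$ is exponentially stable.
\end{itemize}
\end{proposition}

\begin{proof}
Write $Q=Q_{\mu_E}$, and let $S$ be the map that takes state marginals. On zero-sum vectors in $\R^{\sY}$, the Jacobian of \eqref{e:dyn} at $\eta$ is $J=Q+WS$, where $W=E[\delta_{y_1}\xi_0^\top]$. By the Markov property,
\[
G_t:=SQ^{t-1}W=E[\delta_{x_0}\xi_{-t}^\top]\qquad(t\ge1).
\]
We have $G_1=B(\nu_\sigma)$. Since $E[\delta_{x_1}|\F_0,a_0]=P\delta_{x_0}+d_0$, we also have $G_{t+1}=PG_t+K_t$ for $t\ge1$. Consequently, $G(z)=\sum_{t\ge1}G_tz^t$ satisfies $(\Id-zP)(\Id-G(z))=F(z)$. Sylvester's determinant identity gives $\det(\Id-zJ)=\det(\Id-zQ)\det(\Id-G(z))$. Therefore, for $|z|<1$,
\begin{equation}\label{e:det}
\det(\Id-zJ)\,\det(\Id-zP)=\det(\Id-zQ)\,\det F(z).
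\end{equation}
Under the hypotheses of (b), $K_t$ decays geometrically and \eqref{e:det} extends to $|z|\le1$. Hence $\spr J<1$, which proves (b).

For (a), note that the support of $\eta$ is closed under $Q$. By Assumption~\ref{a:smooth}, it is closed under $Q_\mu$ for all $\mu$ near $\mu_E$. We may thus replace $\sY$ by this support, so that $\eta$ is an interior point of the simplex. Suppose that $\det F$ vanishes in the open disc. Since $\det(\Id-zP)$ does not, \eqref{e:det} shows that $\spr J>1$. The unstable manifold theorem \citep[Section~5]{HPS} then provides an orbit $(\eta_t)_{t\le0}$ near $\eta$ with $\eta_0\ne\eta$ and $\eta_t\to\eta$ as $t\to-\infty$. If $\sigma$ were stable, starting this orbit in the remote past would give $\eta_t^{\sX}=\mu_E$ for all $t\le0$. Then $\eta_0-\eta=Q^{|t|}(\eta_t-\eta)\to0$, a contradiction.
\end{proof}

\subsection{Consequences for a Fixed Game}

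\begin{proposition}\label{p:fixed}
\begin{itemize}
\item[(a)] If $\spr A<1$, then $\Delta=0$. If $\spr A>1$, then $\Delta\ge\Delta^{\obs}>0$.
\item[(b)] Suppose that $|\sX|=2$ and $\V=\{\nu^*\}$. Put $v=(-1,1)^\top$, $w=v/2$, and $\lambda=w^\top Av$. If a stable policy exists, then
\[
2e^{|\lambda|-1}-1-\lambda^2\le(v^\top\I v)(w^\top\Gamma w).
\]
\end{itemize}
\end{proposition}

\begin{proof}
If $\spr A<1$, then $\pi^*$ is stable. If there are stable policies with $\ell^{\obs}\to0$, then their kernels tend to zero locally uniformly in the disc, by Lemma~\ref{l:loss}. By Proposition~\ref{p:char} and Hurwitz's theorem, $\det(\Id-zA)$ has no zero there, so $\spr A\le1$. This proves (a).

In (b), $K_0=0$, and $1-\lambda z-\sum_{t\ge1}(w^\top K_tv)z^{t+1}$ has no zero in the disc. Lemma~\ref{l:disc} in the appendix bounds $\sum_t(w^\top K_tv)^2$ from below by the left-hand side. Since $\nu_\sigma=\nu^*$, Bessel's inequality bounds it from above by the right-hand side.
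\end{proof}

\section{Entropy Cost Near the Stability Threshold}\label{s:cubic}

We now determine how the cost emerges as $\spr A$ passes through one. An \emph{instance} is a game together with its data, satisfying Assumption~\ref{a:smooth}. We consider a sequence of instances indexed by $n$, together with a limit instance. The index $n$ is suppressed, and objects of the limit instance carry the index $\infty$.

\begin{assumption}\label{a:crit}
\begin{itemize}
\item[(a)] All instances have the same $\sX$, $\sA$, and set of possible transitions. The transition probabilities at $\mu_E$, the scores, and $\pi^*$ converge to those of the limit instance. The chain $P_\infty$ is irreducible and aperiodic.
\item[(b)] We have $\eps:=\log\spr A>0$ for every $n$, and $\spr A_\infty=1$. The eigenvalues $\omega_j^\infty$ of $A_\infty$ on the unit circle are algebraically simple.
\item[(c)] Let $v_j,w_j$ be the corresponding right and left eigenvectors in the complexification of $\sT$. That is, $A_\infty v_j=\omega_j^\infty v_j$, $w_j^\top A_\infty=\omega_j^\infty w_j^\top$ on $\sT$, and $w_j^\top v_j=1$. Then
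\[
\kappa_j:=(v_j^{\mathsf H}\I_\infty v_j)\,(w_j^{\mathsf H}\Gamma_\infty w_j)>0 .
\]
\end{itemize}
\end{assumption}

The first factor of $\kappa_j$ measures how well an agent senses the $j$th mode. The second measures how strongly its actions influence that mode. We write $\bar\jmath$ for the index of the conjugate eigenvalue, and choose $v_{\bar\jmath}=\overline{v_j}$ and $w_{\bar\jmath}=\overline{w_j}$. Below, $n$ is large, limits are taken as $n\to\infty$, and $c,C$ denote positive constants that do not depend on $n$. Note that $\mu_E$, $A$, $\I$, and $\Gamma$ converge, and that $\eps\to0$.

We use the perturbation theory of simple eigenvalues \citep[Chapter~II]{Kato}. Every complex operator $A'$ near $A_\infty$ has exactly one eigenvalue $\Lambda_j(A')$ near each $\omega_j^\infty$. This eigenvalue is analytic in $A'$, and all remaining eigenvalues lie in the open unit disc. Put $\lambda_j=\Lambda_j(A)$ and $\omega_j=\lambda_j/|\lambda_j|$. Then
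\begin{equation}\label{e:pert}
\Lambda_j(A+L)=\lambda_j+w_j^\top Lv_j+o(|L|)\qquad\text{as }n\to\infty,\ L\to0 .
\end{equation}

\subsection{Linear Statistics of the Past}

There is $\rho<1$ such that $|(P^\top)^i\phi|\le C\rho^i|\phi|$ whenever $\phi\in\R^{\sX}$ has mean zero under $\mu_E$. Put $\phi_i=(P^\top)^i\phi$, and let $(\mathcal H_t)$ be either $(\F_t)$ or $(\G_t)$. For any feasible policy,
\[
E[\phi_{i-1}(x_{-i+1})|\mathcal H_{-i}]=\phi_i(x_{-i})+\phi_{i-1}^\top E[d_{-i}|\mathcal H_{-i}].
\]
Telescoping over $i=1,\dots,q$ yields the mixing estimate
\begin{equation}\label{e:mix}
\big|E[\phi(x_0)|\mathcal H_{-q}]\big|\le C|\phi|\Big(\rho^q+\sum_{i=1}^q\rho^i\,E\big[\,|E[d_{-i}|\mathcal H_{-i}]|\;\big|\,\mathcal H_{-q}\big]\Big).
\end{equation}

A \emph{test family} consists of compactly supported $C^1$ functions $g_j:[0,\infty)\to\mathbb C$ with $g_{\bar\jmath}=\overline{g_j}$. It defines real matrices $\Theta_t$ and a $\G_0$-measurable vector $Z$ by
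\begin{equation}\label{e:Z}
\Theta_t=\eps^2\sum_jg_j(\eps t)\,\omega_j^{-t-1}\,w_jv_j^\top,\qquad Z=\sum_{t\ge1}\Theta_t\,\xi_{-t}.
\end{equation}
Constants may depend on the test family. The sum has $O(1/\eps)$ orthogonal terms of size $O(\eps^2)$, so
\begin{equation}\label{e:Zsize}
|Z|\le C\eps,\qquad E|Z|^2\le C\eps^3 .
\end{equation}
We also need an elementary limit. Let $g$ be $C^1$ with compact support, let $s_n\to s$, and let $|\zeta_n|=1$. Then
\begin{equation}\label{e:riem}
\eps\sum_{t\ge1}g(\eps t)\,\big(\zeta_ne^{-\eps s_n}\big)^{t+1}\longrightarrow
\begin{cases}\hat g(s)&\text{if }\zeta_n=1\text{ for all }n,\\ 0&\text{if }\zeta_n\to\zeta\ne1.\end{cases}
\end{equation}
The first case is a Riemann sum, and the second follows from summation by parts.

\begin{lemma}\label{l:var}
For any sequence of feasible policies with $\ell^{\obs}=O(\eps^3)$ and any test family,
\[
\eps^{-3}E[Z^\top\Gamma(x_0)Z]\longrightarrow\sum_j\kappa_j\|g_j\|^2 .
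\]
\end{lemma}

\begin{proof}
Let $q=\lceil\log^2\eps\rceil$ and $Z'=\sum_{t>q}\Theta_t\xi_{-t}$. Then $Z'$ is $\G_{-q}$-measurable and satisfies \eqref{e:Zsize}, while $|Z-Z'|\le Cq\eps^2$. By \eqref{e:mix} and Lemma~\ref{l:loss},
\[
E\big|E[\Gamma(x_0)-\Gamma\,|\,\G_{-q}]\big|\le C(\rho^q+\eps^{3/2}).
\]
Replacing $Z$ by $Z'$ and conditioning on $\G_{-q}$, we obtain
\[
\big|E[Z^\top(\Gamma(x_0)-\Gamma)Z]\big|\le Cq\eps^{7/2}+C\eps^2(\rho^q+\eps^{3/2})=o(\eps^3).
\]
Since $\nu_\sigma-\nu^*\to0$, the matrix $\I_\sigma=E[\xi_0\xi_0^\top]$ tends to $\I_\infty$. By orthogonality of the scores,
\[
E[Z^\top\Gamma Z]=\eps^4\sum_{j,l}(w_j^\top\Gamma w_l)(v_j^\top\I_\sigma v_l)\sum_{t\ge1}g_j(\eps t)g_l(\eps t)(\omega_j\omega_l)^{-t-1}.
\]
By \eqref{e:riem}, only the terms with $l=\bar\jmath$ contribute at order $\eps^3$, and they give the stated limit.
\end{proof}

\subsection{Realizing a Feedback by a Feasible Policy}

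The next lemma turns a statistic stored in memory into a policy that reproduces the data exactly. In it, $\tau$ is the time scale of the memory and $\alpha$ is the typical size of the statistic.

\begin{lemma}\label{l:real}
For every $C_0$ there are $\tau_0$ and $C$ with the following property. Let $\tau\ge\tau_0$ and $0<\alpha\le\tau^{-3/2}$. Let $(\sM,R)$ and $U:\sM\to\R^{\sX}$ satisfy the conditions below, with the mean-field term fixed at $\mu_E$.
\begin{itemize}
\item[(i)] $|U|\le C_0\alpha\sqrt\tau$.
\item[(ii)] For any stationary process under any action rule, $E|U(m_0)|^2\le C_0^2\alpha^2$. Moreover, for each $q\ge1$ there is an $\F_{-q}$-measurable $U'$ with $|U(m_0)-U'|\le C_0q\alpha/\sqrt\tau$.
\item[(iii)] Two copies of the memory that read the same trajectory of $\pi^*$ can be coupled to agree after $\lceil C_0\tau\rceil$ steps with probability at least $1/2$, from any initial states.
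\end{itemize}
Then there is a feasible policy $\sigma=(\sM,\pi,R,\eta)$ with $\nu_\sigma=\nu^*$ such that $Q_{\mu_E}$ has spectral radius less than one on zero-sum vectors, and
\begin{gather}
\ell(\sigma)\le\Big(\frac12+\frac C\tau\Big)E[U(m_0)^\top\Gamma(x_0)U(m_0)]\le C\alpha^2,\label{e:realloss}\\
\sum_{t\ge1}\big|K_t-\Gamma\,E[U(m_0)\xi_{-t}^\top]\big|\le C\alpha\log^3\tau.\label{e:realK}
\end{gather}
\end{lemma}

\begin{proof}
For a function $\bar U:\sX\to\R^{\sX}$ with $|\bar U(x)|\le C_0\alpha\sqrt\tau$, define
\[
\pi(a|x,m)=\pi^*(a|x)\,\big(1+d(x,a)^\top(U(m)-\bar U(x))\big).
\]
The second factor lies within $C/\tau$ of one, and $\sum_a\pi^*(a|x)d(x,a)=0$. Hence $\pi$ is an action rule when $\tau_0$ is large.

We first show that the resulting chain forgets its initial state. Fix $n_0$ such that all entries of $P^{n_0}$ are at least $c$. Since $\pi\ge(1-C/\tau)\pi^*$, we may generate actions using independent coins that, with probability $1-C/\tau$, instruct the agent to draw from $\pi^*$. Give two agents the same coins. With probability at least $c$, both follow $\pi^*$ throughout a block of $n_0+\lceil C_0\tau\rceil$ steps. Conditionally on this event, their states can be coupled after $n_0$ steps with probability at least $c$. They then follow the same trajectory, and (iii) couples their memories. Iterating over blocks gives
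\begin{equation}\label{e:forget}
\|Q_{\mu_E}^t(\delta_y-\delta_{y'})\|_1\le Ce^{-ct/\tau}\qquad\text{for all }y,y'\in\sY.
\end{equation}
This proves the assertion on the spectral radius. It also shows that the invariant law $\eta$ is unique, and hence continuous in $\bar U$. Its state marginal has full support, by the same coin argument.

By Brouwer's theorem, we may now choose $\bar U$ so that $\bar U(x)=E[U(m_0)|x_0=x]$ for all $x$. The conditional law of $a_0$ given $x_0$ is then $\pi^*$. Thus $\eta^{\sX}$ is invariant for $P$ and equals $\mu_E$, so $\nu_\sigma=\nu^*$. The bound \eqref{e:realloss} follows from Lemma~\ref{l:loss} and the expansion $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$. Here we use that subtracting the conditional mean given $x_0$ can only decrease $E[U^\top\Gamma(x_0)U]$.

It remains to prove \eqref{e:realK}. We have $E[d_0|\F_0]=\Gamma(x_0)(U(m_0)-\bar U(x_0))$, which is bounded by $C/\tau$. Put
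\[
\phi(x)=\Gamma(x)\bar U(x)-E[\Gamma(x_0)\bar U(x_0)],\qquad Y=(\Gamma(x_0)-\Gamma)U(m_0)-\phi(x_0).
\]
Since scores have mean zero, the $t$th term of \eqref{e:realK} is $|E[Y\xi_{-t}^\top]|$. By (ii) and $\min_x\mu_E(x)\ge c$, we have $|\phi(x)|\le C\alpha$ and $E|Y|^2\le C\alpha^2$. Let $q=\lceil\log^2\tau\rceil$, and split the sum into three ranges.

The terms with $t\le q$ contribute at most $Cq\alpha$. For $q<t\le q\tau$, we may replace $Y$ by $E[Y|\F_{-q}]$. Conditions (i) and (ii), together with \eqref{e:mix}, give
\[
|E[Y|\F_{-q}]|\le \frac{Cq\alpha}{\sqrt\tau}+C(|U'|+\alpha)\Big(\rho^q+\frac1\tau\Big)\le\frac{Cq\alpha}{\sqrt\tau}.
\]
By the Cauchy--Schwarz and Bessel inequalities, this range contributes at most $C\sqrt{q\tau}\cdot q\alpha/\sqrt\tau=Cq^{3/2}\alpha$. Finally, by \eqref{e:forget}, the terms with $t>q\tau$ contribute at most $C\alpha\sqrt\tau\sum_{t>q\tau}e^{-ct/\tau}\le C\alpha$.
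\end{proof}

\subsection{The Cubic Law}

We can now prove the main result.

\begin{theorem}\label{t:cubic}
Under Assumption~\ref{a:crit},
\[
\Delta=(1+o(1))\sum_j\frac{(\log|\lambda_j|)_+^3}{6\kappa_j},
\]
and the same formula holds for $\Delta^{\obs}$. Both statements remain true if the infima are restricted to exponentially stable policies with $\nu_\sigma=\nu^*$.
\end{theorem}

\begin{proof}
It suffices to argue along subsequences on which $\eps^{-1}\log|\lambda_j|\to b_j\in[-\infty,1]$ for every $j$. Since some $b_j$ equals $1$, the number $\ell_*=\sum_j(b_j)_+^3/(6\kappa_j)$ is positive. As $\Delta^{\obs}\le\Delta$, we need to show that $\liminf\eps^{-3}\Delta^{\obs}\ge\ell_*$, and that policies of the stated kind achieve $\limsup\eps^{-3}\Delta\le\ell_*$.

\smallskip\noindent\emph{Lower bound.} Take stable policies with $\eps^{-3}\ell^{\obs}\to\ell_0<\infty$ along a subsequence. Define the step functions
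\[
k_{j,n}(u)=\eps^{-2}\,\omega_j^{-t-1}\,w_j^\top K_tv_j\qquad\text{for }\eps t\le u<\eps(t+1),\quad t\ge0 .
\]
By Lemma~\ref{l:loss}, they are bounded in $L^2(0,\infty)$. Pass to weak limits $k_j$, which satisfy $k_{\bar\jmath}=\overline{k_j}$.

Fix $j$ with $b_j>0$. Put $z=\omega_j^{-1}e^{-\eps s}$, where $s$ ranges over a compact subset of $\{\re s>0\}$. The Cauchy--Schwarz inequality gives $|K(z)|\le C\eps^{3/2}(1-|z|^2)^{-1/2}=O(\eps)$. Weak convergence gives, uniformly in $s$,
\[
\eps^{-1}z\,w_j^\top K(z)v_j=\eps\sum_{t\ge0}k_{j,n}(\eps t)\,e^{-\eps s(t+1)}\longrightarrow\hat k_j(s).
\]
Hence, by \eqref{e:pert},
\[
\eps^{-1}\big(1-z\Lambda_j(A+K(z))\big)\longrightarrow s-b_j-\hat k_j(s)
\]
locally uniformly. The left-hand side is analytic in $s$, and it has no zeros by Proposition~\ref{p:char}(a). The limit is not identically zero, because $\hat k_j(s)\to0$ as $s\to+\infty$. By Hurwitz's theorem, it has no zeros in the right half-plane. Lemma~\ref{l:half}(a) in the appendix now yields
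\begin{equation}\label{e:third}
\|k_j\|^2\ge b_j^3/3 .
\end{equation}

Next, take any test family and let $Z$ be as in \eqref{e:Z}. The variational formula for relative entropy, applied conditionally on $\G_0$, gives
\[
E[d_0^\top Z]\le\ell^{\obs}+E\log\sum_a\pi^*(a|x_0)\,e^{d(x_0,a)^\top Z}
=\ell^{\obs}+\frac12E[Z^\top\Gamma(x_0)Z]+O(\eps^4).
\]
The remainder is $O(E|Z|^3)$, which we estimated by \eqref{e:Zsize}. On the other hand,
\[
\eps^{-3}E[d_0^\top Z]=\sum_j\eps\sum_{t\ge1}g_j(\eps t)\,k_{j,n}(\eps t)\longrightarrow\sum_j\int_0^\infty g_jk_j .
\]
By Lemma~\ref{l:var}, $\ell_0\ge\sum_j\big(\int g_jk_j-\kappa_j\|g_j\|^2/2\big)$. Letting $g_j$ tend to $\overline{k_j}/\kappa_j$ in $L^2$ and using \eqref{e:third}, we conclude that
\[
\ell_0\ge\sum_j\frac{\|k_j\|^2}{2\kappa_j}\ge\ell_* .
\]

\smallskip\noindent\emph{Upper bound.} Fix $\delta>0$. If $b_j\ge0$, let $k_j$ be the real function given by Lemma~\ref{l:half}(b) for $b=b_j$. If $b_j<0$, let $k_j=0$. We make the same choice for $j$ and $\bar\jmath$. Whenever $b_j$ is finite,
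\begin{equation}\label{e:nozero}
s-b_j-\hat k_j(s)\ne0\qquad\text{for }\re s\ge0 .
\end{equation}
Consider the test family $g_j=k_j/\kappa_j$. Let the memory store the last $\lceil C/\eps\rceil$ transitions, with $C$ so large that $Z$ is a function $U(m_0)$ of the memory. Lemma~\ref{l:real} applies with $\tau=1/\eps$ and $\alpha=\eps^{3/2}$. Indeed, (i) and (ii) follow from \eqref{e:Zsize} with $U'=\sum_{t>q}\Theta_t\xi_{-t}$, and (iii) holds because the memory is overwritten. The resulting policy has $\ell=O(\eps^3)$. Hence \eqref{e:realloss} and Lemma~\ref{l:var} give
\[
\limsup\eps^{-3}\ell\le\sum_j\frac{\|k_j\|^2}{2\kappa_j}\le\ell_*+\delta\sum_j\frac1{2\kappa_j}.
\]

It remains to verify stability. We have $K_0=0$ and $E[Z\xi_{-t}^\top]=\Theta_t\I$. By \eqref{e:realK}, uniformly for $|z|\le1$,
\begin{equation}\label{e:Kz}
K(z)=\sum_{t\ge1}\Gamma\Theta_t\I\,z^t+o(\eps)=O(\eps).
\end{equation}
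Suppose that $\det F(z_n)=0$ with $|z_n|\le1$ along a subsequence. Then $1/z_n$ is an eigenvalue of $A+K(z_n)$ of modulus at least one. Along a further subsequence, there is a fixed $j$ with
\begin{equation}\label{e:root}
1/z_n=\lambda_j+w_j^\top K(z_n)v_j+o(\eps).
\end{equation}
This forces $b_j>-\infty$ and $z_n=\omega_j^{-1}e^{-\eps s_n}$, with $s_n$ bounded and $\re s_n\ge0$. We may assume that $s_n\to s$. By \eqref{e:Kz},
\[
\eps^{-1}z_nw_j^\top K(z_n)v_j=\sum_l(w_j^\top\Gamma w_l)(v_l^\top\I v_j)\;\eps\sum_{t\ge1}g_l(\eps t)\Big(\frac{e^{-\eps s_n}}{\omega_j\omega_l}\Big)^{t+1}+o(1).
\]
By \eqref{e:riem}, this tends to $\kappa_j\hat g_{\bar\jmath}(s)=\hat k_j(s)$. Multiplying \eqref{e:root} by $z_n/\eps$ therefore gives $s-b_j=\hat k_j(s)$, contrary to \eqref{e:nozero}. By Proposition~\ref{p:char}(b), the policy is exponentially stable for large $n$. Since $\delta$ is arbitrary, the proof is complete.
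\end{proof}

\begin{remark}
The cost is due to the information structure. If agents could observe $\mu_t$, they could play $\pi^*(a|x)(1+d(x,a)^\top L(\mu_t-\mu_E))$ near $\mu_E$. This rule loses no entropy at equilibrium and has Jacobian $A+\Gamma L$. Since $w_j^\top\Gamma_\infty\neq0$ for every $j$, ordinary pole placement makes it stable.
\end{remark}

\section{Policies With Limited Memory}\label{s:memory}

The policies constructed above remember on the order of $1/\eps$ transitions. We now ask how many memory states are needed. The results of this section concern the loss $\ell$.

\begin{lemma}\label{l:tree}
If $\sigma$ is feasible and $|\sM|\le M$, then $|K(z)|\le CM\sqrt{\ell(\sigma)}$ for all real $z\in[0,1)$, where $C$ does not depend on $M$ or $\sigma$.
\end{lemma}

\begin{proof}
Restrict $\sY$ to the support of $\eta$, and consider the chain that moves by $Q_\mu$ with probability $z$ and restarts from $\eta$ otherwise. Its invariant law is $\eta_\mu=(1-z)\sum_{t\ge0}z^tQ_\mu^t\eta$. At $\mu_E$, the gradient of $(Q_\mu^t\eta)(y)$ is $\sum_{i=1}^tE[1_{\{y_0=y\}}\xi_{-i}]$. Hence
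\[
\nabla_\mu\log\eta_\mu(y)\big|_{\mu_E}=E\Big[\sum_{t\ge1}z^t\xi_{-t}\,\Big|\,y_0=y\Big]=:\Xi(y).
\]
Each transition probability of this chain has logarithmic gradient at most $\max|\xi|$ in norm at $\mu_E$. By the Markov chain tree theorem \citep[see][]{LR}, $\eta_\mu(y)$ is a ratio of two sums of products of $|\sY|-1$ transition probabilities. Therefore $|\Xi(y)|\le2|\sX|M\max|\xi|$. Now $K(z)=K_0+E\big[E[d_0|y_0]\,\Xi(y_0)^\top\big]$. By Pinsker's inequality, both $|K_0|$ and $E|E[d_0|y_0]|$ are at most $C\sqrt{\ell(\sigma)}$.
\end{proof}

\begin{theorem}\label{t:memory}
Under Assumption~\ref{a:crit}, there are constants $c,C,M_0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] Memoryless policies satisfy $\Delta_1\ge c\eps^2$.
\item[(b)] If $1$ is the only eigenvalue of $A_\infty$ on the unit circle, then
\[
c\Big(\eps^3+\frac{\eps^2}{M^2}\Big)\le\Delta_M\le C\Big(\eps^3+\frac{\eps^2}{M^2}\Big)\qquad\text{for all }M\ge M_0 .
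\]
In particular, on the order of $\eps^{-1/2}$ memory states are necessary and sufficient to come within a constant factor of $\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
The Jacobian of a feasible memoryless policy is affine in $\nu_\sigma$, and so it lies within $C\sqrt\ell$ of $A$. If $\sqrt\ell\le c\eps$ with $c$ small, then by \eqref{e:pert} it has an eigenvalue of modulus greater than one. By \eqref{e:det} and Proposition~\ref{p:char}(a), the policy is not stable. This proves (a).

In (b), the critical eigenvectors $v,w$ are real, and the critical eigenvalue is $\Lambda(A)=e^\eps$. Suppose that $|\sM|\le M$ and $M\sqrt\ell\le c\eps$ with $c$ small. For $z\in[0,1)$, the simple eigenvalue $\Lambda(A+K(z))$ is real and continuous in $z$. By Lemma~\ref{l:tree} and \eqref{e:pert}, it is at least $1+\eps/2$. Thus $z\Lambda(A+K(z))=1$ for some $z\in(0,1)$, and the policy is not stable. Together with Theorem~\ref{t:cubic}, this proves the lower bound.

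Since $\Delta_M$ is nonincreasing in $M$, for the upper bound it suffices to show that $\Delta_M\le C\eps^2/M^2$ when $M\ge M_0$ and $\eps M^2\le c_0$. The constants $M_0$ and $c_0$ are chosen at the end.

We use a counter with values in $\sM=\{1,\dots,M\}$. Fix $c_1>0$ with $c_1|v^\top\xi|\le1$. After each transition, the agent draws a sign $\zeta_t$ with mean $c_1v^\top\xi_t$ and adds it to the counter. It stays put if the result would leave $\sM$. Since $E[\xi_t|\F_t,a_t]=0$, the signs are independent and fair under every action rule when the mean-field term is $\mu_E$. The stationary law of the counter is therefore uniform. Put $\vartheta=\arccos(-1)/M$ and
\[
U(m)=\alpha\cos\big((m-\tfrac12)\vartheta\big)\,w .
\]
Conditions (i) and (ii) of Lemma~\ref{l:real} hold with $\tau=M^2$ and $U'=U(m_{-q})$. Two counters driven by the same signs have merged by the time the lower one reaches $M$. This takes expected time at most $M^2$, so (iii) holds as well. Thus the lemma applies for every $\alpha\le M^{-3}$, with constants independent of $\alpha$ and $M$, and gives $\ell\le C\alpha^2$.

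The formula for $U$ gives $U(0)=U(1)$ and $U(M+1)=U(M)$. Hence, also at the endpoints,
\[
U(m_{t+1})=\cos\vartheta\;U(m_t)-\alpha\,\zeta_t\sin\vartheta\;\psi(m_t)\,w,\qquad \psi(m)=\sin\big((m-\tfrac12)\vartheta\big)\ge0 .
\]
It follows that
\[
E[U(m_0)\xi_{-t}^\top]=-\alpha(\cos\vartheta)^{t-1}wu^\top,\qquad u=c_1\sin\vartheta\;E[\psi(m_0)\,\xi_0\xi_0^\top v].
\]
Clearly $|u|\le C/M$. We claim that $u^\top v\ge c/M$. With $n_0$ as in the proof of Lemma~\ref{l:real}, the conditional law of $(x_0,a_0)$ given $\F_{-n_0}$ dominates $c\nu^*$. Since $v^\top\I_\infty v>0$, this gives $E[(v^\top\xi_0)^2|\F_{-n_0}]\ge c$. Moreover, $|\psi(m_0)-\psi(m_{-n_0})|\le n_0\vartheta$ and $E\psi(m_{-n_0})\ge1/2$. The claim follows when $M_0$ is large.

Consequently, the number $\chi=\alpha(w^\top\Gamma w)(u^\top v)/(1-\cos\vartheta)$ lies between $c_2\alpha M$ and $C\alpha M$ for some constant $c_2>0$. Take $\alpha=3\eps/(c_2M)$, which is at most $M^{-3}$ when $c_0$ is small. Then $3\eps\le\chi\le C\eps$ and $\ell\le C\eps^2/M^2$. By \eqref{e:realK}, for $|z|\le1$,
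\[
K(z)=-\frac{\alpha z}{1-z\cos\vartheta}\,\Gamma wu^\top+O\Big(\frac{\eps\log^3M}{M}\Big)=O(\eps).
\]
Suppose that $\det F(z)=0$ with $|z|\le1$. Then $1/z=\Lambda(A+K(z))=1+O(\eps)$. Hence $z(1-\cos\vartheta)/(1-z\cos\vartheta)=1+O(\eps M^2)$, and \eqref{e:pert} gives
\[
1/z=e^\eps-\chi+\eps\,O\Big(\eps M^2+\frac{\log^3M}{M}\Big)+o(\eps),
\]
uniformly in $M$. For small $c_0$, large $M_0$, and large $n$, the right-hand side has modulus less than one, which is a contradiction. Proposition~\ref{p:char}(b) completes the proof.
\end{proof}

\section{Example: A Malware Spread Model With Contagion}\label{s:ex}

We add contagion to the two-state malware model used by \citet{AKS}. An agent is healthy ($x=0$) or infected ($x=1$). It may use a peer network ($a=0$), repair ($a=1$), or use a central server ($a=2$). Repair leads to state $0$, and an infected agent who does not repair stays infected. A healthy agent becomes infected with probability $1/2$ on the server. On the peer network, it becomes infected with probability
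\[
\varphi(\mu(1))=\frac{(4\mu(1))^\gamma}{1+(4\mu(1))^\gamma},
\]
where $\gamma>0$ measures the steepness of contagion. The features are $f=(x,\,x\mu(1),\,1_{\{a=1\}})$, and agents minimize the cost $\langle\theta,f\rangle$ with positive parameters satisfying $\theta_3=\beta(\theta_1+\theta_2/4)/2$.

\subsection{The Expert and the Maximum Entropy Policy}

Let $\mu_E=(3/4,1/4)$, so that $\varphi=1/2$ and $\varphi'=\gamma$ at $\mu_E(1)$. Under the policy that always repairs, the costs-to-go of the two states differ by $\theta_1+\theta_2/4$. The Bellman equation then shows that all actions are optimal in state $0$, and that only repair is optimal in state $1$. For $u\in[0,2/3]$, consider
\[
\pi_u(\cdot|0)=(u,\ \tfrac13,\ \tfrac23-u),\qquad\pi_u(\cdot|1)=(0,1,0).
\]
The population dynamics under $\pi_u$ are
\[
\mu_{t+1}(1)=\big(1-\mu_t(1)\big)\Big(u\,\varphi(\mu_t(1))+\frac13-\frac u2\Big).
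\]
They fix $1/4$, with derivative $3u\gamma/4-1/3$. Thus every $\pi_u$ forms an MFE with $\mu_E$.

Let the expert use $\pi_0$, under which $\mu_E$ is globally exponentially stable. The constraints defining $\V$ force $\nu(0,1)=\nu(1,1)=1/4$, so $\V$ corresponds exactly to the policies $\pi_u$. Hence $\pi^*=\pi_{1/3}$, with eigenvalue $\lambda=\gamma/4-1/3$. For $\gamma>16/3$, the maximum entropy policy makes the observed population repelling.

\subsection{The Cost of Restoring Stability}

With $v=(-1,1)^\top$ and $w=v/2$, we find $v^\top\I v=\gamma^2$ and $w^\top\Gamma w=1/24$. At the threshold, this gives $\kappa=32/27$. A memoryless policy is stable if $u<16/(9\gamma)$ and unstable if $u>16/(9\gamma)$. Its loss is $\frac94(u-\frac13)^2(1+o(1))$ as $u\to1/3$. This computation and Theorem~\ref{t:cubic} give, as $\gamma\downarrow16/3$,
\[
\Delta_1\sim\frac9{64}(\lambda-1)^2,\qquad\Delta\sim\frac9{64}(\lambda-1)^3 .
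\]

Now add the feature $1_{\{a=2\}}$, and suppose that the data are those of $\pi_{1/3}$. Then $\V=\{\nu^*\}$, and no memoryless policy is stable for $\gamma>16/3$. Slightly above this value, stable policies with memory still exist, and the same cubic formula applies. For $\gamma=16$, however,
\[
2e^{\lambda-1}-1-\lambda^2>14>\gamma^2/24 .
\]
By Proposition~\ref{p:fixed}(b), these data describe an exact MFE that no policy with finite private memory can reproduce stably.

\section{Conclusion}

We added stability of the observed population to the maximum causal entropy IRL problem for stationary MFGs. With this constraint, Markov policies are no longer sufficient. Private memory reduces the entropy cost from at least the square of the instability to its cube, with a constant determined by Fisher information and the effect of actions. For an eigenvalue crossing $1$, we also determined the order of the cost as a function of the number of memory states.

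Our results concern local stability of an infinite population under time-homogeneous policies. They do not cover agents synchronized by a common clock, or multiple critical eigenvalues that coincide. The exact cost away from the threshold and the memory trade-off for other critical eigenvalues remain open.

\appendix
\section{An Extremal Problem for Zero-Free Functions}

The following inequality belongs to the classical theory of zero-free Hardy functions \citep[cf.][]{HSZ,Brown}. We include a short proof, and then derive the half-plane version used in Theorem~\ref{t:cubic}.

\begin{lemma}\label{l:disc}
If $\psi(z)=1+\sum_{i\ge1}\psi_iz^i$ is analytic and has no zeros in the open unit disc, then
\[
\sum_{i\ge2}|\psi_i|^2\ge2e^{|\psi_1|-1}-1-|\psi_1|^2 .
\]
For $|\psi_1|\ge1$, the right-hand side is at least $(|\psi_1|-1)^3/3$.
\end{lemma}

\begin{proof}
By dilation and rotation, we may assume that $\psi$ is analytic and zero-free on the closed disc and that $\psi_1\ge0$. Integrals are taken against normalized arc length on the circle, for which $\varpi=|1+z|^2/2=1+\re z$ is a probability density. Since $\log\psi=\psi_1z+\cdots$ and $\log(1+z)=z+\cdots$, we have $\int\varpi\log|\psi|^2=\psi_1$ and $\int\varpi\log\varpi=1-\log2$. Jensen's inequality gives
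\[
\log\int|\psi|^2\ge\int\varpi\log\frac{|\psi|^2}{\varpi}=\psi_1-1+\log2 .
\]
The first claim follows from Parseval's identity, and the second from the exponential series.
\end{proof}

\begin{lemma}\label{l:half}
Let $b\ge0$.
\begin{itemize}
\item[(a)] If $k\in L^2(0,\infty)$ is complex-valued and $s-b-\hat k(s)\ne0$ for $\re s>0$, then $\|k\|^2\ge b^3/3$.
\item[(b)] For every $\delta>0$, there is a real, compactly supported $k\in C^1[0,\infty)$ such that $\|k\|^2\le b^3/3+\delta$ and $s-b-\hat k(s)\neq0$ for $\re s\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), assume that $b>0$. For $N>b$, map the disc onto the half-plane by $s=N(1-z)/(1+z)$. By Plancherel's theorem, $(N+s)\hat k(s)/\sqrt{2N}$ belongs to $H^2$ of the disc and has norm $\|k\|$. The function
\[
\psi(z)=\frac{2N\,(s-b-\hat k(s))}{(N-b)(N+s)}=1-\frac{N+b}{N-b}\,z+g(z)
\]
has no zeros, where
\[
g(z)=-\frac{(1+z)^2}{\sqrt{2N}\,(N-b)}\cdot\frac{(N+s)\hat k(s)}{\sqrt{2N}},\qquad
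\|g\|_{H^2}^2\le\frac{8\|k\|^2}{N(N-b)^2}.
\]
As $N\to\infty$, the Taylor coefficients of $\psi$ therefore satisfy $\psi_0=1+O(N^{-3/2})$ and $|\psi_1/\psi_0|=1+2b/N+O(N^{-3/2})$. Applying Lemma~\ref{l:disc} to $\psi/\psi_0$, we obtain
\[
\frac{8\|k\|^2}{N(N-b)^2}\ge\sum_{i\ge2}|\psi_i|^2\ge(1+o(1))\,\frac{8b^3}{3N^3}.
\]
Letting $N\to\infty$ proves (a).

For (b), take $b'>b$ and define, in terms of the Bessel function $J_2$,
\[
k_0(u)=-\frac{b'}{u}\,J_2\big(2\sqrt{b'u}\big)=-\sum_{i\ge0}\frac{(-b')^{i+2}\,u^i}{i!\,(i+2)!}.
\]
Termwise integration gives $s-b'-\hat k_0(s)=se^{-b'/s}$ for $\re s>0$. The Weber--Schafheitlin integral $\int_0^\infty J_2(u)^2u^{-3}\,du=1/24$ \citep[Section~13.41]{Watson} gives $\|k_0\|^2=(b')^3/3$. Put $\delta'=b'-b$ and $k_1(u)=e^{-\delta'u}k_0(u)$. Then $k_1\in L^1$, and
\[
s-b-\hat k_1(s)=(s+\delta')\,e^{-b'/(s+\delta')}
\]
has modulus at least $\delta'e^{-b'/\delta'}$ for $\re s\ge0$. Multiplying $k_1$ by a smooth cutoff with values in $[0,1]$ does not increase its $L^2$ norm. If the cutoff equals one on a long enough interval, it changes $\hat k_1$ by less than this lower bound, uniformly on the closed half-plane. Taking $b'$ close to $b$ proves (b).
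\end{proof}

\end{document}
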